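\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\T{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{Sup-norm estimation at any sparsity under mutual coherence, for bounded regression functions and independent noise without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate an $s$-sparse vector in sup-norm from $n$ observations of a random design linear model with $M\geqslant n$ functions. The dictionary is bounded and satisfies a mutual coherence condition, and the regression function has a known bound. The noise is independent of the design, is symmetric unless the dictionary is centered, and need not have any moment. Put $r=\sqrt{(\log M)/n}$. We construct an estimator, using neither $s$ nor the noise law, whose error is at most of order $r\log(1/r)/\log\log(1/r)$ for every $s$, including $s>n$. The same estimator has rate $r\sqrt{\log\log(1/r)}$ for Cauchy noise, and rate $r$ for symmetric stable noise of index less than one. We prove that these rates are minimax as $r\to0$ when the design distribution is unknown, $M\geqslant n^2$ and $s\geqslant(n/\log M)^{4/5}$.
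\end{abstract}

\section{Introduction}

Let $f_1,\ldots,f_M$ be a dictionary of real functions on a measurable space $\mathcal X$, and write $f_\theta=\sum_j\theta_jf_j$. The data are $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
\begin{equation}\label{model}
Y=f_{\theta^*}(X)+W,
\end{equation}
where $W$ is independent of $X$. The laws of $X$ and $W$ are unknown. For functions on $\mathcal X$, the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L_2(P^X)$ and $L_\infty(P^X)$. We suppose that $\|f_j\|=1$ and $\|f_j\|_\infty\leqslant L$ with $L$ known. The Gram matrix is $G=(\E f_j(X)f_k(X))_{j,k}$. We write $|\theta|_p$ for the $l_p$ norm of a vector and $M(\theta)$ for the number of its nonzero coordinates. Set
\[
r=\sqrt{\frac{\log M}{n}},\qquad N=\log\frac1r,\qquad \ell=\frac{N}{\log N}.
\]
Throughout, $M\geqslant n$ and $N\geqslant10$. For a smaller dictionary, our upper bounds hold with $n$ in place of $M$. The letters $c,C$ denote positive constants that may change from line to line. No constant is optimized.

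Our goal is to estimate $\theta^*$ in sup-norm, and hence to select variables, when $W$ has no moments. Lounici \cite{L08b} studied this problem when $f_{\theta^*}$ has a known bound, $G$ satisfies a mutual coherence condition, and $W$ is symmetric with a Lipschitz distribution function. His leading example is the Cauchy law. He obtained the rate $r$ for the generalized Dantzig estimator with the Huber loss, provided that the sparsity $s$ is $O((n/\log M)^{1/4})$.

We show that in this model the restriction on $s$ can be removed altogether, and we find the exact price. One estimator has error $O(r\Lambda)$ for every $s$, where $\Lambda$ is given below. In the first three lines the bound is uniform over the indicated class of laws.
\begin{equation}\label{table}
\begin{array}{l|l}
\text{noise}&\Lambda\\ \hline
\Prob(|W|>\alpha)\leqslant1/8&\ell\\
\Prob(|W|>x)\leqslant(\alpha/x)^\gamma\text{ for all }x>0,\quad0<\gamma<2&\ell^{1-\gamma/2}\\
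\E W^2\leqslant\alpha^2&1\\
\text{symmetric stable of index }1<\gamma<2&\ell^{(\gamma-1)(2-\gamma)/(2\gamma)}\\
\text{Cauchy}&\sqrt{\log N}\\
\text{symmetric stable of index }0<\gamma<1&1
\end{array}
\end{equation}
If $M\geqslant n^2$, $s\geqslant(n/\log M)^{4/5}$ and $r$ is small, every line is minimax optimal, even among estimators that know the law of $W$ but not that of $X$. In this range the rate $r$ is therefore out of reach for Cauchy noise, although it is attained for stable laws with heavier tails. For smaller $s$ we only show that the minimax rate lies between $r$ and $r\Lambda$. In the range covered by \cite{L08b}, the factor $\Lambda$ is not needed.

The estimator can be motivated as follows. Suppose that a score $\psi$ satisfies $\E\psi(u+W)\approx u$ on the range of $f_{\theta^*}$. Then the mean of $f_j(X)\psi(Y)$ estimates $(G\theta^*)_j$, even if $f_{\theta^*}$ itself cannot be estimated. Such a score depends on the law of $W$, which we are unable to separate from that of $f_{\theta^*}(X)$. We use instead an identity that holds for every noise law. As with the Dantzig selector \cite{CT07}, we keep all the parameters that satisfy its empirical version up to a tolerance of order $r$. This performs as well as the best periodic score, which is never computed.

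For the quadratic loss, Lounici \cite{L08a} proved sup-norm bounds under coherence of the empirical Gram matrix, a condition that for random designs typically requires $n\gtrsim s^2\log M$. Bellec and Zhang \cite{BZ} reached nearly linear sparsity for Gaussian design and noise. Chen et al.\ \cite{CLTZ} reached $n\gtrsim s\log M$ for designs with independent sub-Gaussian entries. Their error is governed by $\max_j|n^{-1}\sum_if_j(X_i)W_i|$, which does not tend to zero for Cauchy noise. For robust losses, Loh \cite{Loh} and Pan et al.\ \cite{PSZ} identified penalized estimators with the oracle estimator when $n\gtrsim\max(s^2,s\log M)$ and the nonzero coefficients are large enough. Euclidean bounds without noise moments are given in \cite{DNS}. Linear functionals in the convolution model with known noise are studied in \cite{MT,BC}.

Several of our tools have known origins. The identity is the cross-relation of blind channel identification \cite{XLTK}. Iterating on fresh batches of data is the golfing scheme of Gross \cite{Gross}. The duality between scores and least favorable pairs comes from \cite{DL,JN}, and it is combined with complex analysis in \cite{PW}. Our lower bound hides a non-Gaussian direction in the design, as in \cite{DKS}, by a variant of Wyner's soft covering argument \cite{Wyner}.

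In Section 2 we prove an oracle inequality for the estimation of $G\theta^*$, and in Section 3 we evaluate it for the laws in (\ref{table}). Sections 4 and 5 give the sup-norm rate and the sign concentration property. Section 6 contains the lower bounds.

\section{An oracle inequality for the correlations with the dictionary}

We use the following two assumptions.

\begin{assum}\label{A1}
We have $\|f_{\theta^*}\|_\infty\leqslant K$ for a known constant $K$.
\end{assum}

\begin{assum}\label{A2}
Either $W$ is symmetric, or $\E f_j(X)=0$ for all $j$.
\end{assum}

Dividing $Y$ by $K$, we take $K=1$ from now on. If $W$ is symmetric, we multiply each vector $(f_1(X_i),\ldots,f_M(X_i),Y_i)$ by an independent random sign. This preserves the model, the matrix $G$ and the law of $W$, and it centers the dictionary. So we also take $\E f_j(X)=0$. Write $f=f_{\theta^*}$ and $z_j=\E f_j(X)f(X)$, so that $z=G\theta^*$.

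Let $T=\lceil N\rceil$, and note that $T\leqslant\min(\log M,r^{-1/2})$. We read the responses on the circle $\T=\R/T\mathbb Z$. Let $\hat P$ be the empirical mean over the first $\lceil n/2\rceil$ observations. For $y\in\T$ let $I(y)$ be the arc $[\lfloor y\rfloor-2,\lfloor y\rfloor+3)$, and set
\[
q(y)=r^2+\Prob(Y\in I(y)),\qquad\hat q(y)=r^2+\hat P\1_{Y\in I(y)}.
\]
Let $H$ be the space of functions on $[-2,2)$ that are constant on each interval $[k/n,(k+1)/n)$. We extend them by zero to $\T$, and write $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. Define
\[
D_j(a,b)(y)=\hat P\big[f_j(X)b(y-Y)-a(y-Y)\big].
\]
Let $\mathcal C_j$ be the set of pairs $(a,b)\in H^2$ such that
\begin{equation}\label{constraint}
\int a=0,\quad\int b=1,\quad\|a\|_2\leqslant1,\quad\|b\|_2\leqslant1,\quad
\int_\T\frac{D_j(a,b)^2}{\hat q}\leqslant(ALr)^2,
\end{equation}
where $A$ is a sufficiently large numerical constant. The values of $\int ua(u)\,du$ on $\mathcal C_j$ form an interval, whose endpoints are given by convex programs in $8n$ variables. Let $\hat z_j$ be its midpoint and $h_j$ its half-length, both set to zero if $\mathcal C_j$ is empty. Put $\hat e=r+\max_jh_j$.

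For a bounded measurable function $\psi$ on $\R$, define
\[
V(\psi)=\sup_{|u|\leqslant4}\big(\E\psi(u+W)^2\big)^{1/2},\qquad
B(\psi)=\sup_{|u|\leqslant3}\big|\E\psi(u+W)-u\big|.
\]
The oracle rate is
\begin{equation}\label{omega}
\omega(W)=r+\inf_\psi\Big\{rV(\psi)+r^{3/2}\sup|\psi|+B(\psi)\Big\},
\end{equation}
where the infimum is over all such $\psi$ that are $T$-periodic.

\begin{theo}\label{th1}
Let Assumptions \ref{A1} and \ref{A2} hold. Then, with probability at least $1-M^{-1}$,
\[
|\hat z-z|_\infty\leqslant\hat e\leqslant CL\,\omega(W),
\]
where $C$ is a numerical constant.
\end{theo}

Thus $\hat z_j\pm\hat e$ are simultaneous confidence intervals for every noise law, and their length adapts to that law. The proof uses only the bound $|f|\leqslant1$, and not the linear form of $f$.

\begin{proof}
We work on the event of Lemma \ref{feasible} below, which gives the first inequality. Fix a nonrandom $\psi$ that attains the infimum in (\ref{omega}) within $r$, and write $V=V(\psi)$, $S=\sup|\psi|$. If $Y\in I(y)$, then $y$ is within distance $3$ of $Y$. Hence $\int_\T\psi^2q\leqslant r^2TS^2+6V^2$. By the Cauchy-Schwarz inequality, every $(a,b)\in\mathcal C_j$ satisfies
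\begin{equation}\label{e1}
\Big|\int_\T\psi D_j(a,b)\Big|\leqslant CL(rV+r^{3/2}S).
\end{equation}
In terms of the scalar product of $L_2[-2,2]$,
\begin{equation}\label{e2}
\int_\T\psi D_j(a,b)=\big\langle b,\hat P[f_j(X)\psi(Y+\cdot)]\big\rangle-\big\langle a,\hat P[\psi(Y+\cdot)]\big\rangle.
\end{equation}
The $M+1$ random functions in square brackets have norm at most $2LS$ and mean square norm at most $4L^2V^2$. Apply Theorem \ref{bousquet} of the Appendix with $x=3\log M$. With probability at least $1-2M^{-2}$, all their empirical means are within $CL(rV+r^2S)$ of their expectations.

Write $\E\psi(v+W)=v+e(v)$. When $\hat P$ is replaced by $\E$, the right side of (\ref{e2}) becomes
\[
z_j-\int ua(u)\,du+\int b(u)\E\big[f_j(X)e(f(X)+u)\big]du-\int a(u)\E e(f(X)+u)\,du,
\]
because $\E f_j(X)=0$, $\int a=0$ and $\int b=1$. Each of the last two terms is at most $2B(\psi)$ in absolute value. Together with (\ref{e1}), this gives $|z_j-\int ua(u)\,du|\leqslant CL\omega(W)$ for all $j$ and all $(a,b)\in\mathcal C_j$. The bound on $\hat e$ follows.
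\end{proof}

It remains to prove that the constraint (\ref{constraint}) retains the true value.

\begin{lem}\label{feasible}
With probability at least $1-2M^{-2}$, we have $q/C\leqslant\hat q\leqslant Cq$, and every $\mathcal C_j$ contains a pair with $|\int ua(u)\,du-z_j|\leqslant r$.
\end{lem}

\begin{proof}
We use Theorem \ref{bousquet} with $x=3\log M$ a total of $T+M\leqslant2M$ times. Applied to the indicators of the $T$ arcs, it gives $|\hat q-q|\leqslant Cr\sqrt q$. Since $q,\hat q\geqslant r^2$, the first claim follows.

Let $\kappa_0=\frac12\1_{[-1,1]}$ and
\[
a^0(u)=\E\big[f_j(X)\kappa_0(u-f(X))\big],\qquad b^0(u)=\E\kappa_0(u-f(X)).
\]
These functions are supported in $[-2,2]$ and satisfy the first four conditions in (\ref{constraint}). Moreover $\int ua^0(u)\,du=z_j$. Consider the random function
\[
\xi(y)=f_j(X)b^0(y-Y)-a^0(y-Y),\qquad y\in\T.
\]
If $X'$ is an independent copy of $X$, then
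\[
\E\xi(y)=\E\big[(f_j(X)-f_j(X'))\,\kappa_0(y-W-f(X)-f(X'))\big]=0,
\]
as is seen by exchanging $X$ and $X'$. This is the identity announced in the Introduction.

We regard $\xi$ as an element of $L_2(\T,dy/q)$. It is supported within distance $2$ of $Y$, and $\|\xi\|_2\leqslant2L$. Let $p_k=\Prob(Y\in[k,k+1))$ on the circle. If $Y\in[k,k+1)$, then $q\geqslant r^2+p_k$ on the support of $\xi$. Therefore
\[
\int\xi^2/q\leqslant4L^2/r^2,\qquad\E\int\xi^2/q\leqslant4L^2T.
\]
Also, for any $\psi$,
\[
\E\Big(\int\psi\xi\Big)^2\leqslant4L^2\,\E\int\psi(y)^2\1_{Y\in I(y)}\,dy\leqslant4L^2\int\psi^2q.
\]
Since $T\leqslant\log M$, Theorem \ref{bousquet} yields $\int D_j(a^0,b^0)^2/\hat q\leqslant CL^2r^2$.

Finally, let $(a,b)$ be the orthogonal projection of $(a^0,b^0)$ on $H^2$. Projection preserves the first four conditions, and changes the first moment of $a^0$ by at most $1/n$. It moves each translate of $\kappa_0$, and hence $a^0$ and $b^0$, by at most $n^{-1/2}\leqslant r$ in $L_2$. For any $g$ supported in $[-2,2]$, the Cauchy-Schwarz inequality gives $(\hat P|g(y-Y)|)^2\leqslant\hat q(y)\hat Pg(y-Y)^2$. Thus $D_j$ moves by at most $2Lr$ in $L_2(dy/\hat q)$, and $(a,b)\in\mathcal C_j$ if $A$ is large enough.
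\end{proof}

\section{Examples}

We now bound $\omega(W)$. In this section the constants depend on the parameters of the noise. Since $\psi=0$ gives $\omega(W)\leqslant r+3$, we may assume that $r$ is as small as we wish.

Call $\tau$ \emph{admissible} if $T/\tau$ is an integer. For every $0<\tau_0\leqslant T$ there is an admissible $\tau\in[\tau_0,2\tau_0]$. Suppose that $\psi$ has an admissible period $\tau$, is $C$-Lipschitz, and satisfies $\E\psi(W)=0$ and $B(\psi)\leqslant Cr$. Then $|\psi(y)-\psi(0)|\leqslant C\min(|y|,\tau)$, and so $|\psi(0)|\leqslant C\E\min(|W|,\tau)$. As $\tau\leqslant r^{-1/2}$, we obtain
\begin{equation}\label{lip}
\omega(W)\leqslant Cr\big(1+\E\min(W^2,\tau^2)\big)^{1/2}.
\end{equation}
In each example we choose a periodic function $F$ that is close to the identity on $[-3,3]$, and solve $\E\psi(u+W)=F(u)$.

\subsection{Arbitrary noise}

\begin{prop}\label{general}
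If $\Prob(|W|>\alpha)\leqslant1/8$, then
\[
\omega(W)\leqslant Cr\big(1+\E\min(W^2,\ell^2)\big)^{1/2},
\]
where $C$ depends only on $\alpha$.
\end{prop}

This gives the first three lines of (\ref{table}).

\begin{proof}
Take $F$ from Lemma \ref{wave} below with $\nu=1$, and with an admissible $\tau$ of order $\ell$ such that $\tau\geqslant\max(m,8\pi\alpha(2m+1))$. Then $F$ belongs to the space of $\tau$-periodic trigonometric polynomials with frequencies at most $1/(4\alpha)$. The operator $\mathcal Sg(u)=\E g(u+W)$ maps this space to itself and commutes with differentiation. Bernstein's inequality $\sup|g'|\leqslant\sup|g|/(4\alpha)$ gives
\[
\sup|g-\mathcal Sg|\leqslant\E\min\Big(\frac{|W|}{4\alpha},2\Big)\sup|g|\leqslant\frac12\sup|g|.
\]
So $\mathcal S$ has an inverse of norm at most $2$. The score $\psi=\mathcal S^{-1}F$ is $2$-Lipschitz, and $\E\psi(W)=F(0)=0$. We conclude by (\ref{lip}).
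\end{proof}

\begin{lem}\label{wave}
Fix $\nu\geqslant1$. Let $k=\lceil\nu/2\rceil$, $m=\lceil4\nu\ell\rceil$ and $\tau\geqslant m^{1/\nu}$. Define $F$ by $F(0)=0$ and
\[
F'(u)=\frac1Z\int_0^{\cos(2\pi u/\tau)}(1-t^{2k})^m\,dt,\qquad Z=\int_0^1(1-t^{2k})^m\,dt.
\]
Then $F$ is a $1$-Lipschitz trigonometric polynomial of period $\tau$ and degree $2km+1$. For small $r$ we have $|F(u)-u|\leqslant r$ on $[-3,3]$. If $\nu>1$, then for every $\varepsilon>0$ there is a constant $C$ such that $\tau\geqslant Cm^{1/\nu}$ implies
\[
|F'(x+iy)|\leqslant C\exp(\varepsilon|y|^\nu),\qquad x,y\in\R.
\]
\end{lem}

\begin{proof}
We have $|F'|\leqslant1$ and $F'(u+\tau/2)=-F'(u)$, which gives the first claim. Restricting the integral to $t^{2k}\leqslant1/(2m)$ shows that $1/Z\leqslant4m^{1/(2k)}$. For $|u|\leqslant3$ and small $r$,
\[
1-\cos^{2k}(2\pi u/\tau)\leqslant k(6\pi/\tau)^2\leqslant1/\tau.
\]
Hence $|F'(u)-1|\leqslant4m\tau^{-m}$. Since $m\geqslant\sqrt N$, we have $m\log\tau\geqslant2N$. Thus $|F(u)-u|\leqslant12mr^2\leqslant r$.

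For the last claim, let $v=\cos(\xi+i\eta)$, so that $|v|\leqslant\cosh\eta$ and $|\mathrm{Im}\,v|\leqslant\sinh|\eta|$. We show that
\begin{equation}\label{flat}
|1-v^{2k}|\leqslant\exp(C|\eta|^\nu).
\end{equation}
Fix $0<\eta_0\leqslant1$ with $\cosh^{2k}\eta_0\leqslant\sqrt2$. For $|\eta|\geqslant\eta_0$, use $|1-v^{2k}|\leqslant2e^{2k|\eta|}$. Let now $|\eta|<\eta_0$. If $|\mathrm{Im}\,v|\leqslant|v|\sin(\pi/(8k))$, then $v^{2k}$ has modulus at most $\sqrt2$ and argument in $[-\pi/4,\pi/4]$, so $|1-v^{2k}|\leqslant1$. Otherwise $|v|\leqslant C|\eta|$, and (\ref{flat}) follows from $2k\geqslant\nu$.

With $\eta=2\pi y/\tau$, (\ref{flat}) gives
\[
|F''(x+iy)|\leqslant Cm^{1/(2k)}\tau^{-1}\exp(|\eta|+Cm|\eta|^\nu)\leqslant C\exp(|y|+\varepsilon|y|^\nu/2)
\]
when $\tau/m^{1/\nu}$ is large enough. It remains to integrate from $x$ to $x+iy$.
\end{proof}

\subsection{Cauchy noise and other stable laws}

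\begin{prop}\label{stable}
Let $\E e^{i\lambda W}=\exp(-|\sigma\lambda|^\gamma)$ with $\sigma>0$ and $0<\gamma<2$. Then $\omega(W)\leqslant Cr\Lambda$, where $\Lambda$ is given by the last three lines of (\ref{table}) and $C$ depends only on $\sigma,\gamma$.
\end{prop}

\begin{proof}
For a real periodic function $F(u)=\sum_\lambda c_\lambda e^{i\lambda u}$, put
\begin{equation}\label{deconv}
\psi(y)=\sum_\lambda c_\lambda\exp(|\sigma\lambda|^\gamma)e^{i\lambda y}.
\end{equation}
If this series converges absolutely, then $\E\psi(u+W)=F(u)$.

Let first $\gamma<1$, and fix $\gamma<\gamma_1<1$. Multiplying $u$ by a Gevrey cutoff \cite[Sections 1.3--1.4]{Hor}, we get a function supported in $[-4,4]$ and equal to $u$ on $[-3,3]$, whose Fourier transform is $O(\exp(-|\lambda|^{\gamma_1}))$. Let $F$ be its periodization with an admissible $\tau\in[8,16]$. Then $\sup|\psi|\leqslant C$ and $B(\psi)=0$, so $\omega(W)\leqslant Cr$.

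Let now $\gamma\geqslant1$. Set $y_0=0$ and $y_l=3\sigma^\gamma l^{\gamma-1}$ for integers $l\geqslant1$. We claim that $\psi$ is $C$-Lipschitz if $F$ is entire and
\begin{equation}\label{lines}
\sup_x|F'(x\pm iy_l)|\leqslant C\exp((\sigma l)^\gamma),\qquad l\geqslant0.
\end{equation}
To see this, split the series of $\psi'$ by the partition of unity $(1-|\lambda-l|)_+$, $l\in\mathbb Z$. For $l\geqslant0$, the $l$th piece is obtained from $F'(\cdot-iy_l)$ by the Fourier multiplier
\[
(1-|\lambda-l|)_+\exp(|\sigma\lambda|^\gamma-\lambda y_l).
\]
By the multiplier bound recalled in the Appendix, this piece is bounded by
\[
C(1+l)\exp\big\{(\sigma(l+1))^\gamma-(l-1)y_l+(\sigma l)^\gamma\big\}.
\]
The exponent is $-(1+o(1))(\sigma l)^\gamma$, so these bounds are summable. Negative $l$ are treated by symmetry. Each piece has $O(\tau)$ terms, so (\ref{deconv}) also converges absolutely. The claim is proved.

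For $1<\gamma<2$, apply Lemma \ref{wave} with $\nu=\gamma/(\gamma-1)$ and an admissible $\tau$ of order $\ell^{1/\nu}$. Since $y_l^\nu$ is a constant multiple of $l^\gamma$, (\ref{lines}) holds if $\varepsilon$ is small. Now use (\ref{lip}) and $\E\min(W^2,\tau^2)\leqslant C\tau^{2-\gamma}$.

For $\gamma=1$, consider
\[
\Phi(z)=\exp\big\{-\exp\big(2\log N\,\cos(2\pi z/\tau)\big)\big\}.
\]
Choose an admissible $\tau\geqslant18$ of order $\log N$ with $2\log N\sinh(6\pi\sigma/\tau)\leqslant\pi/2$. On the strip $|\mathrm{Im}\,z|\leqslant3\sigma$ the inner exponential has nonnegative real part, so $|\Phi|\leqslant1$ there. On $[-3,3]$ we have $0<\Phi\leqslant e^{-N}=r$. The mean $\bar\Phi$ of $\Phi$ over a period is at least $1/(2e)$. Therefore $F(u)=\int_0^u(1-\Phi/\bar\Phi)$ is periodic, satisfies (\ref{lines}), and is within $6er$ of $u$ on $[-3,3]$. We conclude by (\ref{lip}) and $\E\min(W^2,\tau^2)\leqslant C\tau$.
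\end{proof}

\section{Sup-norm convergence rate}

To pass from $G\theta^*$ to $\theta^*$, we use the mutual coherence condition of \cite{L08b} with a slightly weaker constant. It concerns the population Gram matrix only.

\begin{assum}\label{A3}
For some integer $s\geqslant1$, we have $M(\theta^*)\leqslant s$ and $\max_{j\neq k}|G_{j,k}|\leqslant1/(3s)$.
\end{assum}

The empirical Gram matrix need not satisfy this condition, so we estimate the action of $G$ on one vector at a time. Let $m=\lceil N/\log(3/2)\rceil$. From the observations not used in Section 2, form disjoint batches of sizes $n_k=\lfloor n2^{k-m-3}\rfloor$, $k=1,\ldots,m$. Since $2^{-m}\geqslant r^{1.71}/2$ and $N\geqslant10$, the batches are nonempty and
\[
r_k:=\sqrt{(\log M)/n_k}\leqslant4r\,2^{(m-k)/2}.
\]
Start from $\theta^0=0$ and $e_0=2$. At step $k$, clip the function $f_{\theta^{k-1}}$ at $\pm1/r_k$, and let $g^k_j$ be the mean over batch $k$ of its product with $f_j$. Set
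\begin{gather*}
x^k=\theta^{k-1}+\hat z-g^k,\qquad e_k=\tfrac23e_{k-1}+2\hat e+2ALr_k,\\
\theta^k_j=\mathrm{sign}(x^k_j)\,(|x^k_j|-e_k/2)_+.
\end{gather*}
Our estimator is $\hat\theta=\theta^m$. It depends neither on $s$ nor on the law of $W$.

\begin{theo}\label{th2}
Let Assumptions \ref{A1}--\ref{A3} hold. Then, with probability at least $1-2M^{-1}$, we have $|\hat\theta_j|\leqslant|\theta^*_j|$ for all $j$, and
\[
|\hat\theta-\theta^*|_\infty\leqslant e_m\leqslant C_1L\,\omega(W),
\]
where $C_1$ is a numerical constant. In particular, the error is $O(Lr\Lambda)$ for each line of (\ref{table}), whatever the value of $s$.
\end{theo}

\begin{proof}
On the event of Theorem \ref{th1}, we prove by induction that $|\theta^k_j|\leqslant|\theta^*_j|$ for all $j$ and $|\theta^k-\theta^*|_\infty\leqslant e_k$. By Assumption \ref{A3}, every $s$-sparse vector satisfies
\[
\tfrac23|\theta|_2^2\leqslant\|f_\theta\|^2\leqslant\tfrac43|\theta|_2^2.
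\]
So $|\theta^*|_2^2\leqslant3/2$, which settles the case $k=0$.

Suppose that the claim holds for $k-1$. Then $\|f_{\theta^{k-1}}\|^2\leqslant2$. Condition on the data used before step $k$. Clipping changes the expectation of $f_jf_{\theta^{k-1}}$ by at most $2Lr_k$. The clipped products are bounded by $L/r_k$ and have second moment at most $2L^2$. By Theorem \ref{bousquet}, outside an event of probability $M^{-2}$,
\[
|g^k-G\theta^{k-1}|_\infty\leqslant ALr_k.
\]
Next,
\[
x^k-\theta^*=(\hat z-z)-(g^k-G\theta^{k-1})+(G-I)(\theta^*-\theta^{k-1}).
\]
The vector $\theta^*-\theta^{k-1}$ is $s$-sparse, so the last term has sup-norm at most $e_{k-1}/3$. Hence $|x^k-\theta^*|_\infty\leqslant e_k/2$. Soft thresholding at level $e_k/2$ gives both parts of the claim for $k$.

There are $m\leqslant M$ steps, which accounts for the probability. Finally,
\[
e_m\leqslant2(2/3)^m+6\hat e+8ALr\sum_{i\geqslant0}(2\sqrt2/3)^i\leqslant C_1L\,\omega(W).\qedhere
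\]
\end{proof}

\section{Sign concentration property}

Let $\rho$ be the smallest absolute value of a nonzero coordinate of $\theta^*$.

\begin{theo}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\rho>C_1L\,\omega(W)$. Then
\[
\Prob\big(\mathrm{sign}(\hat\theta_j)=\mathrm{sign}(\theta^*_j)\text{ for all }j\big)\geqslant1-2M^{-1}.
\]
\end{theo}

No further thresholding is needed. By contrast, the threshold in \cite{L08b} involves the unknown law of $W$.

\begin{proof}
Consider the event of Theorem \ref{th2}. If $\theta^*_j=0$, then $\hat\theta_j=0$. Otherwise $|\hat\theta_j-\theta^*_j|<|\theta^*_j|$, and the two signs agree.
\end{proof}

\section{Minimax lower bounds}

We take $\mathcal X=\{-1,1\}^M$ and $f_j(x)=x_j$. Let $\mathcal P(s)$ be the set of pairs $(P^X,\theta^*)$ such that
\[
\E X=0,\qquad G=I,\qquad M(\theta^*)\leqslant s,\qquad\|f_{\theta^*}\|_\infty\leqslant1.
\]
Assumptions \ref{A1}--\ref{A3} hold on $\mathcal P(s)$ with $K=L=1$. The noise law is now known to the statistician.

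\begin{assum}\label{A4}
The noise has an even positive density $p$, with $p(x)\leqslant C_0p(y)$ whenever $1+|y|\leqslant2(1+|x|)$. Moreover, one of the following holds.
\begin{itemize}
\item[(i)] The density is analytic on a strip $|y|<h$, where $|p(x+iy)|\leqslant C_0p(x)$.
\item[(ii)] The density is entire, and $|p(x+iy)|\leqslant C_0\exp(C_0|y|^\nu)p(x)$ for some $\nu\geqslant1$.
\end{itemize}
\end{assum}

Iterating the first condition and using Cauchy's estimates, we find
\begin{equation}\label{reg}
p(y-u)\leqslant C(1+|u|)^Cp(y),\qquad p*p\leqslant2C_0p,\qquad|p'|+|p''|+|p'''|\leqslant Cp.
\end{equation}

\begin{theo}\label{th4}
Let Assumption \ref{A4} hold. There are $c_0,c,r_0>0$, depending only on its constants, with the following property. Put $R=c_0\log N$ in case (i), $R=c_0\ell^{1/\nu}$ in case (ii), and $v=\E(W^2\1_{|W|\leqslant R})$. If $r\leqslant r_0$, $M\geqslant n^2$ and $s\geqslant(n/\log M)^{4/5}$, then every estimator $\tilde\theta$ satisfies
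\[
\sup_{\mathcal P(s)}\Prob\big(|\tilde\theta-\theta^*|_\infty\geqslant cr\sqrt{1+v}\big)\geqslant\frac13.
\]
With $cr$ in place of $cr\sqrt{1+v}$, the bound holds for every $s\geqslant1$, and Assumption \ref{A4} can be replaced by a bound on $|(\log p)'|$.
\end{theo}

In view of Proposition \ref{general}, for a fixed density satisfying Assumption \ref{A4} the rate $r$ is attainable at all sparsities if and only if the variance is finite.

\begin{proof}
We construct a sign $g$, signs $\epsilon_1,\ldots,\epsilon_d$, and a response
\[
Y=tg+U+W,\qquad U=\eta(\epsilon_1+\cdots+\epsilon_d),
\]
with $d+1\leqslant\min(s,r^{-8/5})$, $|tg+U|\leqslant1$ and $t\geqslant cr\sqrt{1+v}$. The $d+1$ signs will be centered and uncorrelated, and will satisfy
\begin{equation}\label{invisible}
\E\big[\E(g\mid Y)^2\big]\leqslant\frac{r^2}{10},\qquad
\E\big[\E(\epsilon_k\mid Y,g,(\epsilon_l)_{l\neq k})^2\big]\leqslant\frac{r^2}{10}.
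\end{equation}

\emph{Reduction to testing.} Take $d+2$ disjoint blocks of $\lfloor M/(d+2)\rfloor$ coordinates. Place each $\epsilon_k$ at a uniformly chosen position in block $k$, the same for all observations. Place $g$ in the same way in block $d+1$ under one hypothesis, and in block $d+2$ under the other. All remaining coordinates are independent uniform signs. Both hypotheses are mixtures over $\mathcal P(s)$.

Apply Lemma \ref{hide} below to the signs in the order $g,\epsilon_1,\ldots,\epsilon_d$. Its condition follows from (\ref{invisible}) by Jensen's inequality. Since $d+1\leqslant M^{2/5}$, each mixture has Kullback divergence at most $C(d+1)^2M^{1/10-1}\leqslant CM^{-1/10}$ from one common law. By Pinsker's inequality their total variation distance is at most $1/3$ for small $r$. An estimator with error less than $t/2$ identifies the hypothesis, so the theorem follows.

To obtain the bound $cr$, take $d=0$ and $g$ uniform. Then $|\E(g\mid Y)|\leqslant t\sup|(\log p)'|$, and a small multiple of $r$ will do for $t$. We may therefore assume that $v>4$.

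\emph{Construction.} Let $d=\lfloor r^{-8/5}\rfloor-1$, $\eta=c_1r$ and $\delta=d\eta^2$, so that $\delta\sim c_1^2r^{2/5}$. The small constants $c_1,c_2$ are chosen below. The constants $C$ do not depend on them once $r$ is small enough.

Let $U_0$ be $\eta$ times a sum of $d$ independent uniform signs, and let $\beta$ be its probability mass function. Sums over $u$ run over its support, a symmetric grid of step $2\eta$. Put $\chi(u)=\cos^2(\pi u)\1_{|u|\leqslant1/2}$, and define $w$ by
\begin{equation}\label{variance}
\sum_u(u^2-\delta)\chi(u)\big(\beta(u)+2\eta w\big)=0.
\end{equation}
Uniformly on $\R$, $\chi(u)=1-\pi^2u^2+O(u^4)$. Also $\mathrm{Var}(U_0^2)=2\delta^2(1-1/d)$ and $\E U_0^6\leqslant15\delta^3$. It follows that $\E(U_0^2-\delta)\chi(U_0)\sim-2\pi^2\delta^2$, while $2\eta\sum_u(u^2-\delta)\chi(u)\to\int u^2\chi$. So $w/\delta^2$ tends to a positive numerical constant. In particular $w\geqslant4r^{9/10}$.

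Let $\kappa$ be $c_2$ times the function of Lemma \ref{dual} below, where $c_2\leqslant1$. Set
\[
Z=\sum_u\chi(u)(\beta(u)+2\eta w),\qquad
\delta'=\frac{\E U_0^2\chi(U_0)}Z,\qquad
t=\frac{2\eta}Z\sum_uu\kappa(u).
\]
Then $Z\to1$ and $\delta'\sim\delta$. Comparing the last sum with an integral shows that $t$ is of order $c_2r\sqrt v\leqslant rN$. In particular $t/\delta'\to0$. We give $(U,g)$ the probability mass function $\mu_1+\mu_2$, where
\[
\mu_1(u,g)=\frac{\beta(u)\chi(u)}{2Z}\Big(1-\frac{gtu}{\delta'}\Big),\qquad
\mu_2(u,g)=\frac\eta Z\big(w\chi(u)+g\kappa(u)\big).
\]
Both are nonnegative, since $\chi\geqslant1/2$ on the support of $\kappa$. Given $(U,g)$, the vector $\epsilon$ is uniform among those with the prescribed sum.

We have $\E g=\E U=0$ by symmetry, $\E gU=0$ by the choice of $t$, and $\E U^2=d\eta^2$ by (\ref{variance}). By exchangeability, the $d+1$ signs are centered and uncorrelated. Also $|U+tg|\leqslant1/2+t\leqslant1$.

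\emph{The second bound in (\ref{invisible}).} By Jensen's inequality, we may also condition on the component, $\mu_1$ or $\mu_2$, from which $(U,g)$ was drawn. For one component, let $\pi_\pm$ be the joint density of $(\epsilon,g,Y)$ at $\epsilon_k=\pm1$. Its contribution is
\[
\sum\int\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\,dy\leqslant2\sum\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\,dy,
\]
where the sum is over $g$ and the other signs.

For $\mu_1$ the density is $2^{-d}Q_1(U)^2$, with
\[
Q_1(u)^2=\chi(u)(1-gtu/\delta')\,p(y-u-tg)/(2Z).
\]
By (\ref{reg}), $Q_1$ is Lipschitz with constant $C\sqrt{p(y)}$. This component contributes at most $C\eta^2$.

For $\mu_2$, let $Q_2(u)^2=\mu_2(u,g)p(y-u-tg)$. The supremum and the Lipschitz constant of $Q_2$ are at most $C\sqrt{\eta wp(y)}$. Group the terms according to the number $j$ of plus signs among the other $d-1$, and write $u=\eta(2j-d)$. The contribution is at most
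\[
2\sum_{g,j}\int\bigg(\sqrt{\frac{j+1}d}\,Q_2(u+2\eta)-\sqrt{\frac{d-j}d}\,Q_2(u)\bigg)^2dy.
\]
Only $O(1/\eta)$ terms are nonzero, and in these both fractions equal $1/2+O(1/(\eta d))$. The sum is thus at most $Cw(\eta^2+(\eta d)^{-2})$. Since $\eta d=\delta/\eta$ and $w\leqslant C\delta^2$, it is at most $C\eta^2$. We now fix $c_1$ small enough.

\emph{The first bound in (\ref{invisible}).} The density of $Y$ is at least $p/C$. It therefore suffices to bound $\int\Delta^2/p$, where $\Delta(y)=\E[g\,p(y-U-tg)]$. By Taylor's formula, (\ref{reg}) and $\E U=0$,
\[
\Delta(y)=\E[g\,p(y-U)]-tp'(y)+O(t\delta+t^2)p(y).
\]
The part of the last expectation that comes from $\mu_1$ is
\[
-\frac t{Z\delta'}\E\big[U_0\chi(U_0)p(y-U_0)\big]=tp'(y)+O(t\delta)p(y),
\]
by symmetry and $\E U_0^4\leqslant3\delta^2$. The part that comes from $\mu_2$ is a Riemann sum, equal to $(\kappa*p)(y)/Z+O(\eta w)p(y)$. Consequently $\Delta=(\kappa*p)/Z+o(r)p$. By Lemma \ref{dual}, $\int\Delta^2/p\leqslant(c_2+o(1))^2r^2$. We fix $c_2$ small enough, and the proof is complete.
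\end{proof}

We now prove the two lemmas used above.

\begin{lem}\label{hide}
Let $(\xi_1,\ldots,\xi_d,Y)$ be a random vector with $\xi_k\in\{-1,1\}$ and
\[
\E\big[\E(\xi_k\mid Y,\xi_1,\ldots,\xi_{k-1})^2\big]\leqslant\iota,\qquad k=1,\ldots,d.
\]
Choose independent uniform positions $J_1,\ldots,J_d$ in disjoint blocks of size $m$. Given these, draw $n$ independent observations in which $X_{J_k}=\xi_k$ and the other coordinates are independent uniform signs. Let $P$ be the marginal law of the sample. Let $P_0$ be the law under which the responses have the same distribution, and the design is uniform and independent of them. Then $\mathrm{KL}(P,P_0)\leqslant d(1+\iota)^n/m$.
\end{lem}

\begin{proof}
Use the chain rule, revealing first the responses and then the blocks in order. By convexity, the $k$th term can only increase if we also reveal $J_1,\ldots,J_{k-1}$. Given all this, column $J_k$ has independent entries. Their means $a_1,\ldots,a_n$ are independent copies of $\E(\xi_k\mid Y,\xi_1,\ldots,\xi_{k-1})$. Block $k$ thus has density $m^{-1}\sum_j\prod_i(1+a_ix_{ij})$ with respect to the uniform law. Its chi-square divergence, which bounds its Kullback divergence, equals $(\prod_i(1+a_i^2)-1)/m$. The expectation of this quantity is at most $(1+\iota)^n/m$.
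\end{proof}

\begin{lem}\label{dual}
Let Assumption \ref{A4} hold. Let $c_0$ and then $r$ be small enough, and suppose that $v>4$. Put $\Gamma=\sqrt{v/(8C_0)}$. There is an odd function $\kappa$, supported in $[-1/4,1/4]$ and Lipschitz with constant $r^{9/10}$, such that
\[
\int u\kappa(u)\,du=r\Gamma,\qquad\int\frac{(\kappa*p)^2}p\leqslant r^2.
\]
\end{lem}

\begin{proof}
Let $\mathcal K$ be the compact convex set of odd functions with this support and this Lipschitz bound. It suffices to prove that
\begin{equation}\label{game}
\max_{\kappa\in\mathcal K}\Big\{\int u\kappa(u)\,du-\Gamma\Big(\int(\kappa*p)^2/p\Big)^{1/2}\Big\}\geqslant r\Gamma,
\end{equation}
because a maximizer can then be scaled down to have first moment $r\Gamma$.

Suppose that (\ref{game}) fails. The subtracted term is the maximum of $\int\psi\,(\kappa*p)$ over odd $\psi$ with $\int\psi^2p\leqslant\Gamma^2$. By the minimax theorem, there is one such $\psi$ for which the odd functions
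\[
F(u)=\int\psi(y)p(y-u)\,dy,\qquad e(u)=u-F(u)
\]
satisfy $\int\kappa e\leqslant r\Gamma$ for all $\kappa\in\mathcal K$. Note that $\Gamma\leqslant R\leqslant N$.

By (\ref{reg}), $|e'|\leqslant CN$ on $[-1,1]$. Let $0<u\leqslant1/8$ and $\varepsilon=|e(u)|$. The interval with center $u$ and radius $\varepsilon/(2CN)$ lies in $(0,1/4)$. On it, $e$ has constant sign and $|e|\geqslant\varepsilon/2$. Testing against the odd extension of a triangular function on this interval gives $r^{9/10}\varepsilon^3\leqslant CrN^3$. Thus, for small $r$,
\begin{equation}\label{small}
|e(u)|\leqslant r^{1/40}=\exp(-N/40),\qquad|u|\leqslant1/8.
\end{equation}

We deduce that $|e|\leqslant1$ on $[-R,R]$. In case (ii), (\ref{reg}) shows that $e$ is entire, with $|e(z)|\leqslant N^C\exp(C|z|^\nu)$ for $|z|\leqslant N$. By (\ref{small}) and Theorem \ref{circles},
\[
\log\max_{[-R,R]}|e|\leqslant C\log N+C(4c_0)^\nu\ell-\frac{\log2}{\log(32R)}\,\frac N{40}.
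\]
For small $r$ we have $32R\leqslant N$, and the right side is negative if $c_0$ is small.

In case (i), $e$ is analytic and bounded by $N^C$ for $|z|\leqslant N$, $|\mathrm{Im}\,z|<h$. Let $d_0=\min(1,h)/16$. We apply Theorem \ref{circles} repeatedly, each time passing from an interval of radius $d_0$ to one of radius $2d_0$, with exponent $1/3$. By induction,
\[
|e|\leqslant N^C\exp(-3^{1-j}N/40)\quad\text{on }[-jd_0,jd_0].
\]
For $j=\lfloor\log N/(2\log3)\rfloor$ the right side is at most $1$. This proves the claim when $c_0$ is small.

In both cases $u^2\leqslant2F(u)^2+2$ on $[-R,R]$. By Jensen's inequality and (\ref{reg}),
\[
v\leqslant2\int F^2p+2\leqslant2\int\psi^2\,(p*p)+2\leqslant4C_0\Gamma^2+2=\frac v2+2.
\]
This contradicts $v>4$.
\end{proof}

\begin{cor}
Fix a line of (\ref{table}) and its parameters. Let $M\geqslant n^2$, $s\geqslant(n/\log M)^{4/5}$, and let $r$ be small enough. There is a symmetric noise law in that line for which every estimator $\tilde\theta$ satisfies
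\[
\sup_{\mathcal P(s)}\Prob\big(|\tilde\theta-\theta^*|_\infty\geqslant cr\Lambda\big)\geqslant1/3.
\]
In the first line this law depends on $r$, and in the others it is fixed. Hence $\hat\theta$ is rate minimax in this range for all the lines at once.
\end{cor}

\begin{proof}
The two lines with $\Lambda=1$ follow from the last assertion of Theorem \ref{th4}, applied to a logistic or a stable density. A Cauchy density satisfies Assumption \ref{A4}(i), and $v$ is of order $\log N$.

A stable density with $1<\gamma<2$ is of order $(1+|x|)^{-1-\gamma}$. We check (ii) with $\nu=\gamma/(\gamma-1)$. The function $2\pi p(\cdot+iy)$ is the Fourier transform of $\exp(\lambda y-|\sigma\lambda|^\gamma)$. Split the latter by a smooth cutoff equal to one near $\lambda=0$. The first part gives the convolution of $p$ with a function bounded by $Ce^{C|y|}(1+|x|)^{-3}$. The second part is smooth, and its derivatives of order at most three have $L_1$ norms at most $C\exp(C|y|^\nu)$. Its transform is thus bounded by $C\exp(C|y|^\nu)(1+|x|)^{-3}$. So (ii) holds, and $v$ is of order $\ell^{(2-\gamma)/\nu}$.

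For the second line, convolve the densities proportional to $(1+|x|)^{-1-\gamma}$ and $(\sin x/x)^4$. The result is of order $(1+|x|)^{-1-\gamma}$. It satisfies (ii) with $\nu=1$, because $|\sin z/z|\leqslant Ce^{|y|}/(1+|x|)$ for $z=x+iy$. After rescaling it belongs to the class, and $v$ is of order $\ell^{2-\gamma}$.

For the first line, let $p_1$ be this density with $\gamma=1$, scaled to have mass at most $1/16$ outside $[-\alpha,\alpha]$. Take
\[
p(x)=\tfrac{15}{16}\,p_1(x)+\tfrac1{16}\,\ell^{-1}p_1(x/\ell).
\]
This law belongs to the class. It satisfies Assumption \ref{A4}(ii) with $\nu=1$ and with constants independent of $\ell$, and $v$ is of order $\ell^2$.
\end{proof}

\section{Appendix}

This section collects the classical facts used above.

\begin{theo}[Bousquet's inequality \cite{Bousquet} in a Hilbert space]\label{bousquet}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ centered elements of a separable Hilbert space. Suppose that $\|\xi_1\|\leqslant b$, $\E\|\xi_1\|^2\leqslant v^2$, and $\E\langle h,\xi_1\rangle^2\leqslant\sigma^2$ for every unit vector $h$. Then, with probability at least $1-e^{-x}$,
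\[
\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\leqslant\frac{2v}{\sqrt n}+\sigma\sqrt{\frac{2x}n}+\frac{2bx}n.
\]
\end{theo}

\begin{theo}[Hadamard's three circles theorem, for an interval]\label{circles}
Let $0<d\leqslant R$ and $0<\varepsilon\leqslant1$. Let $e$ be analytic near the disc $|z-x_0|\leqslant4R$, with $|e|\leqslant B$ on the disc and $|e|\leqslant\varepsilon B$ on $[x_0-d,x_0+d]$. Then
\[
|e|\leqslant B\,\varepsilon^{\log2/\log(4R/d)}\quad\text{on }[x_0-R,x_0+R].
\]
\end{theo}

This is the usual statement applied to $\zeta\mapsto e(x_0+d(\zeta+\zeta^{-1})/2)$ on the annulus $1\leqslant|\zeta|\leqslant4R/d$.

\emph{Multipliers.} Let $\phi$ be a Lipschitz function supported in an interval of length $2$. By the Cauchy-Schwarz inequality and Plancherel's theorem, it is the Fourier transform of a function with $L_1$ norm at most $C(\sup|\phi|+\sup|\phi'|)$. Multiplying the Fourier coefficients of a bounded periodic function by $\phi$ therefore increases its supremum by at most this factor.

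\emph{Stable laws} \cite{Zol}. A symmetric stable density of index $0<\gamma<2$ is smooth and lies between two positive multiples of $(1+|x|)^{-1-\gamma}$. Its logarithmic derivative is bounded.

\end{document}
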